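# Fixed integer expansions of the Many to Many assignment problem: matrix order versus Kuhn–Munkres calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Many to Many (M–M) assignment problem, agents take several tasks and tasks need several agents, but no agent–task pair may be used twice. We ask how large a matrix is needed to solve it with the unmodified Kuhn–Munkres (K–M) algorithm. We consider fixed systems of matrices in which each available entry is an affine function of the input with integer coefficients, possibly plus the optimum of an earlier matrix. Take $n$ agents and $n$ tasks, each in exactly $k$ pairs, where $n$ is large and $2\le k\le n/2$, and put $K=nk$. For an absolute constant $c>0$, we prove that a system of $s$ matrices of order at most $N\le cn^2$ that never overestimates the optimum is correct with probability at most $s\exp(-c\min\{n,K^2/N\})$ on an explicit input distribution. The exponent is tight up to a constant factor when $K^2/N=O(n)$. In this model, one exact matrix needs order $\Theta(n^2)$, polynomially many need order $\Theta(\min\{n^2,K^2/\log n\})$, and for fixed $k$, matrices of order $K$ must number $2^{\Theta(n)}$. These are bounds on reductions, not on running time.

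**Keywords:** Assignment problem; Many to Many assignment; Kuhn–Munkres algorithm; Lower bound; Monotone projection

## 1. Introduction

The assignment problem asks for a perfect matching of maximum weight between agents and tasks, and the Kuhn–Munkres (K–M) algorithm solves it [1,2]. Many related problems are solved by *expansion*: the input values are copied into a larger matrix in a fixed pattern, and K–M is run on that matrix. If a task needs several agents, for example, it is enough to repeat its column [3].

The Many to Many (M–M) assignment problem resists this treatment. Zhu, Liu, Zhang, Zhu, Teng and Teng [4] repeat both rows and columns and obtain a $K\times K$ matrix, where $K$ is the total capacity of the agents. A matching in this matrix may give an agent the same task twice, which they call *self-conflict*. They describe the problem as open with respect to K–M, and they respond by adding backtracking to the algorithm. The classical alternative keeps the algorithm but spends a row on every agent–task pair [5,6]. With $n$ agents and $n$ tasks, each in two pairs, the two orders are $2n$ and $n^2$. Can a better expansion avoid self-conflict at an order close to $K$?

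In this paper we show that no fixed expansion with integer coefficients can do so. We allow repeated rows and columns free of charge, arbitrary constant penalties, many matrices, and the use of one optimum as an entry of a later matrix. If every agent and task is in exactly $k$ pairs, $2\le k\le n/2$, then an exact method of this kind with matrices of order $N\le cn^2$ needs
$$\exp\big(\Omega(\min\{n,\;K^2/N\})\big)$$
matrices. We first prove a structure theorem describing how a matrix can prevent self-conflict. We then derive the lower bound, give constructions that match it, and draw consequences for permanents and network flows.

## 2. Literature review and preliminaries

The M–M assignment problem is the bipartite case of weighted simple $b$-matching, and it has efficient direct algorithms [7]. Its reduction to matching goes back to Tutte [5], and the corresponding removal of capacities from transportation problems to Wagner [6]. Both add a vertex or two for each pair. Gabow and Sankowski [8] avoid this growth algebraically, with a determinant of order $K$ in which repeated pairs cancel.

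Earlier lower bounds do not explain the growth. Jerrum and Snir [9] and Jukna and Seiwert [10] treat circuits of additions and maximizations or minimizations. Fiorini and Pashkovich [11] treat formulations by a single path in a network. Neither model can express even the One to One problem in polynomial size. Grochow [12] bounds monotone projections of the permanent through extension complexity. However, the M–M polytope has $O(n^2)$ facets and a matrix of order $N$ has $N^2$ cells, so that method cannot go beyond $N=\Omega(n)$ here. We know of no earlier superlinear bound on the order.

Several known ideas enter our proofs: rectangles from circuit lower bounds [9,10], the shift to nonnegative coefficients from [11], Lovász's tight cut decomposition [13], and color-coding [14].

### 2.1. Problem description

We use the notation of [4].

**Definition 1** *(M–M assignment).* An instance has $m$ agents with limits $L^a[i]\le n$ and $n$ tasks with demands $L[j]$. An *allocation* is an $m\times n$ 0–1 matrix $T$ with column sums $L[j]$ and row sums at most $L^a[i]$. For $Q\in[0,1]^{m\times n}$, let $\mathrm{opt}(Q)=\max_T\langle Q,T\rangle$.

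**Definition 2** *(Regular instance).* The instance $\mathcal R(n,k)$ has $n$ agents, $n$ tasks and $L\equiv L^a\equiv k$. We write $K=nk$. An instance of any size *contains* $\mathcal R(n,k)$ if it has an allocation $T^*$ with an $n\times n$ submatrix that has $k$ ones in each row and column, and $T^*$ loads the agents of this submatrix to their limits.

**Definition 3** *(Table).* A *table* is a simple bipartite graph. Its vertices are *rows* and *columns*, together called *lines*, and its edges are the available *cells*. Each line $v$ has a positive integer multiplicity $b(v)$. A *plan* is a nonnegative integer vector $x$ on the cells with sum $b(v)$ on each line $v$. The *order* is the larger of the number of rows and the number of columns.

Repeating each line $b(v)$ times gives an ordinary input for K–M. The order does not count these repetitions.

**Definition 4** *(K–M program).* A *program* is a fixed sequence of tables $H_1,\dots,H_s$. Each cell $e$ of $H_g$ has weight
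$$c_e+\langle a_e,Q\rangle\qquad\text{or}\qquad c_e+\langle a_e,Q\rangle+F_{g(e)}(Q)\quad\text{with } g(e)<g.$$
Here $c_e$ is real, $a_e$ is an integer matrix, and $F_g(Q)$ is the maximum weight of a plan of $H_g$. The program *solves* $Q$ if $F_s(Q)=\mathrm{opt}(Q)$. It is *exact* if it solves every $Q\in[0,1]^{m\times n}$, and *sound* if $F_s(Q)\le \mathrm{opt}(Q)$ for every such $Q$.

A table without a plan has value $-\infty$, and we delete such tables and the cells that call them. Tables of order two compute sums and maxima, so programs include dynamic programming with these operations.

### 2.2. Known theorems

**Fact 1** [15]. A feasible transportation system with integer line sums and integer bounds on the cells has an integer solution. A transportation problem with integer weights has an integer optimal dual solution.

Two bipartitions of a set *cross* if all four intersections of their sides are nonempty.

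**Fact 2** [15]. Let $|V|\ge3$. A non-crossing family of bipartitions of $V$ that includes all singleton bipartitions is represented by the edges of a tree with leaf set $V$ and internal degrees at least three.

**Fact 3** [16]. Let $f$ depend on at most two independent uniform permutations of at most $n$ points each. If a transposition changes $f$ by at most $\Delta$, then $\Pr[|f-\mathbb Ef|\ge a]\le2\exp(-a^2/(4n\Delta^2))$.

**Fact 4** [17, Proposition 1.1]. A uniform bijection between two $t$-sets avoids a given set $U$ of pairs with probability at most $2\exp(-|U|/(6t))$.

**Fact 5** (Chernoff bound and local lemma [18]).

(a) A sum of independent variables in $[0,B]$ with mean at least $M$ is below $M/2$ with probability at most $e^{-M/(8B)}$.

(b) Let events $\mathcal E_i$ depend on independent variables. Suppose that, for each event, the probabilities of the events sharing a variable with it, itself included, sum to at most $1/4$. Then none occurs with probability at least $\exp(-4\sum_i\Pr[\mathcal E_i])$.

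## 3. From programs to bipartite graphs

Fix an instance that contains $\mathcal R(n,k)$ through $T^*$. Let $D$ be the set of the $n^2$ pairs of the submatrix. Let $\mathcal F$ be the family of subsets of $D$ with $k$ pairs at each of its agents and tasks. We identify sets with 0–1 vectors.

For $T\in\mathcal F$, let $\hat T$ be the allocation equal to $T$ on $D$ and to $T^*$ elsewhere. Let $Q_T$ be $2/3$ on $\hat T$ and $1/3$ elsewhere. For a given sound program, put
$$\mathcal S=\{T\in\mathcal F:\text{the program solves }Q_T\}.$$
We may assume that $\mathcal S\neq\emptyset$.

### 3.1. Representation by labelled bipartite graphs

Vectors $a_e$ on the cells *generate* sets $\Omega_1,\dots,\Omega_s$ as follows. Choose a plan $x$ of $H_g$, and for each of the $x_e$ units on each cell $e$ choose a vector of $a_e+\Omega_{g(e)}$. The set $\Omega_g$ consists of all sums of vectors so chosen. If $e$ calls no table, read $\Omega_{g(e)}=\{0\}$.

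**Lemma 1** *(Normal form). We can delete cells so that every remaining cell is used by some plan, and choose vectors $a'_e,y_0\in\mathbb Z_{\ge0}^D$, so that the sets generated by the $a'_e$ satisfy $\mathcal S\subseteq y_0+\Omega_s\subseteq\mathcal F$.*

**Proof.** All allocations have the same number of ones, so $\hat T$ is the unique optimum near $Q_T$. Let $T\in\mathcal S$. The convex function $F_s$ is at most $\langle\cdot,\hat T\rangle$ near $Q_T$, with equality at $Q_T$. Hence $\hat T$ is its subgradient there, and $F_s(Q)\ge\langle Q,\hat T\rangle$ for all $Q$.

Let $Q_0$ be $1/2$ on $D$ and agree with the matrices $Q_T$ elsewhere. The optimal allocations at $Q_0$ are exactly the $\hat T$ with $T\in\mathcal F$. In particular, $F_s(Q_0)=\mathrm{opt}(Q_0)$.

In each table, keep only the cells used by some plan that is optimal at $Q_0$. By complementary slackness, every remaining plan is optimal at $Q_0$. Let the original $a_e$ generate sets $\Gamma_g$ on these cells. By induction, the derivative of the original $F_g$ at $Q_0$ in direction $z$ is $\max_{\gamma\in\Gamma_g}\langle\gamma,z\rangle$. Thus, for all $z$,
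$$\max_{T\in\mathcal S}\langle\hat T,z\rangle\le\max_{\gamma\in\Gamma_s}\langle\gamma,z\rangle\le\max_{T\in\mathcal F}\langle\hat T,z\rangle .$$
The three convex hulls are therefore nested. The only integer points of a 0–1 polytope are its vertices. After discarding the coordinates outside $D$, we obtain $\mathcal S\subseteq\Gamma_s\subseteq\mathcal F$.

Let $m_g$ be the coordinatewise minimum of $\Gamma_g$. For $d\in D$, the number $m_g[d]$ is the minimum cost of a plan of $H_g$ under the costs $a_e[d]+m_{g(e)}[d]$. Define $a'_e[d]\ge0$ as the reduced cost under an integer optimal dual solution. Then the $a'_e$ generate $\Omega_g=\Gamma_g-m_g$. Take $y_0=m_s$. □

**Definition 5** *(Encoding).* An *encoding* of $\mathcal G\subseteq\mathcal F$ is a table, now with parallel edges allowed, with labels $a_e\in\mathbb Z_{\ge0}^D$ such that the sums $\sum_e x_ea_e$ over all plans are exactly the members of $\mathcal G$. An edge *carries* the pair $d$ if $a_e[d]>0$. The encoding is *reduced* if it is connected and every edge is used by some plan.

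**Definition 6** *(Home encoding).* A *home encoding* also assigns to each pair a line of multiplicity one, its *home*, which meets all edges that carry the pair. Pairs with the same home form a *class*.

**Definition 7** *(Unit cut).* A set $X$ of lines is *closed* if every edge leaving $X$ has its row in $X$. All plans then send the same amount across the cut of $X$, namely the total multiplicity of its rows minus that of its columns. If this amount is one, the cut is a *unit cut*.

The next lemma says that a table has only one way of preventing self-conflict.

**Lemma 2** *(Self-conflict lemma). In a reduced encoding, if some edge carries a pair $d$, then all edges carrying $d$ lie in one unit cut.*

**Proof.** The maximum of $\sum_e x_ea_e[d]$ over all plans is one. Take an integer optimal dual solution and change its sign on the columns. This gives integers $\varphi(v)$ such that $\varphi(u)-\varphi(v)\ge a_e[d]\ge0$ for every edge $e$ with row $u$ and column $v$. Moreover, $\sum_e x_e(\varphi(u)-\varphi(v))=1$ for every plan $x$.

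The sets $\{\varphi\ge\theta\}$, $\theta\in\mathbb Z$, are closed, and the amounts crossing them sum to one. The encoding is reduced, so each nonempty proper set among them contributes at least one. Hence exactly one $\theta$ gives such a set, and its cut is a unit cut. An edge carrying $d$ has $\varphi(u)>\varphi(v)$, so it lies in this cut. □

Given a reduced encoding $H$ with at least three lines, fix a maximal non-crossing family of unit cuts and add all singleton cuts. Let $\Theta$ be the tree of Fact 2. An internal node $w$ of $\Theta$ splits the lines into *branches*. Each branch is a single line or a side of a unit cut.

The *contraction* $H_w$ has one line for each branch. Single lines keep their type and multiplicity. Any other branch has multiplicity one, and is a row if it is closed and a column otherwise. Take an edge $e$ between two branches, and choose units on the edges inside each non-singleton end branch that, together with $e$, meet the multiplicities of that branch. Each such choice gives an edge of $H_w$, labelled by the sum of all labels involved.

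**Lemma 3** *(Contraction). $H_w$ is a home encoding of the same family as $H$.*

**Proof.** Every plan of $H$ uses exactly one edge leaving each non-singleton branch. Hence plans of $H$ and of $H_w$ correspond, with equal label sums, and $H_w$ is reduced.

A unit cut of $H_w$ gives a unit cut of $H$ whose sides are unions of branches. Every cut of $\Theta$ has a side contained in one branch, so none of them crosses this cut. By maximality it is a cut of $\Theta$, and therefore one of its sides is a single branch. Thus every unit cut of $H_w$ isolates a line of multiplicity one. Lemma 2 now provides the homes. A pair carried by no edge may be given any of these homes. □

### 3.2. The home theorem

Put $\delta=10^{-3}$.

**Definition 8** *(Rectangle).* A *rectangle* with *red set* $S\subseteq D$ is a subfamily of $\mathcal F$ of the form $\{X\cup Y:X\in\mathcal X,\ Y\in\mathcal Y\}$, where the members of $\mathcal X$ lie in $S$ and those of $\mathcal Y$ lie in $D\setminus S$. It is *balanced* if $\delta n^2\le|S|\le(1-\delta)n^2$.

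**Definition 9** *(Mixing).* A set $T\in\mathcal F$ is *typical* for $S\subseteq D$ if $\big||T\cap S|/K-|S|/n^2\big|<\delta$. A distribution $\mu$ on $\mathcal F$ is *$\varepsilon$-mixing* if every balanced rectangle has measure at most $\varepsilon$ and, for every $S$, the sets that are not typical for $S$ have measure at most $\varepsilon$.

**Theorem 1** *(The home theorem). Let $K\le\delta n^2$, let $\mu$ be $\varepsilon$-mixing, and let a sound program have $s$ tables of order at most $N$. Apart from a set of measure $O(sN^2\varepsilon)$, the family $\mathcal S$ is covered by at most $s$ families, each of which has a home encoding with at most $2N+1$ classes, all of size less than $9\delta n^2$.*

**Proof.** Apply Lemma 1 and put $\Lambda_g=\{y\in\mathbb Z^D_{\ge0}:y+\Omega_g\subseteq\mathcal F\}$. Whenever $\Lambda_g\ne\emptyset$, we build a reduced encoding $H'_g$ of $\Lambda_g+\Omega_g$.

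Replace each cell $e$ of $H_g$ by parallel edges labelled with the vectors of $a'_e+\Omega_{g(e)}$. Add a column whose multiplicity is the number of components. In each component, raise the multiplicity of one row by one and join that row to the new column. Every plan must put one unit on each of these joins. Label them zero, except for one, which is replaced by parallel edges labelled with the vectors of $\Lambda_g$. The result has at most $2N+1$ lines. Fix its tree $\Theta_g$ and the homes in all its contractions.

We list the following $O(sN^2)$ objects.

1) The supports of $y_0$ and of all $a'_e$, and the classes of all contractions.
2) The families $\Lambda_g+\Omega_g$.
3) For each unit cut of each $\Theta_g$ and each row $u$ of its closed side, the family of label sums of the plans that cross the cut at $u$.

The families in 2) and 3) are rectangles. In 3), the part of one plan inside the closed side can be combined with the rest of another. In both cases the two parts have disjoint supports, because all their sums are 0–1 vectors.

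Discarding measure $O(sN^2\varepsilon)$, assume that $T\in\mathcal S$ is typical for all listed sets and red sets, and lies in no listed balanced rectangle. Call a set *light* if it has fewer than $2\delta K$ pairs. Typicality has two consequences. A listed set contained in $T$ is light, since its size is at most $K\le\delta n^2$. In every listed rectangle containing $T$, one of the two parts of $T$ is light.

Choose the least $g$ for which $T=y+z$ with $y\in\Lambda_g$, $z\in\Omega_g$ and $z$ not light. The index $s$ qualifies, because $y_0$ is light. By 2), $y$ is light. If a vector $z'\in\Omega_{g(e)}$ is used in generating $z$, then $T-z'\in\Lambda_{g(e)}$, so $z'$ is light by minimality. Thus $T$ is the label sum of a plan $x$ of $H'_g$ in which every used edge carries fewer than $4\delta K$ pairs.

For each cut of $\Theta_g$, choose a side inside which $x$ carries a light set. For a singleton cut choose the singleton, and otherwise use 3). Direct each tree edge away from its chosen side. The tree has a sink $w$, which is internal, and the branches at $w$ are chosen sides.

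In the contraction at $w$, each edge used by $x$ carries fewer than $(2+4+2)\delta K$ pairs. A home meets only one used edge, so each class contains fewer than $8\delta K$ pairs of $T$. By typicality, each class has size less than $9\delta n^2$. Therefore the family $\Lambda_g+\Omega_g$, which contains $T$, has the required encoding. □

## 4. The hard distribution and the lower bound

### 4.1. The distribution

Let $\eta\le1/100$ be a sufficiently small positive absolute constant, and let $n$ be sufficiently large. Put $h=\lfloor n/2\rfloor$ and $t=\lfloor\eta h\rfloor$. In Sections 4.1 and 4.2 we assume $k\ge2$ and $5k^2\le t$.

Take $5t$ *items*, in five groups of $t$. Three groups are *linked* and two are *free*. The distribution $\mu$ is defined as follows.

- **Step 1.** Choose uniformly disjoint $h$-sets $I,P$ of agents and disjoint $h$-sets $J,R$ of tasks.
- **Step 2.** For each item $u$, choose independent uniform sets $A_u\subseteq I$ and $B_u\subseteq R$. They have size $k$ if $u$ is free and size $k-1$ if $u$ is linked. Condition on the event $\mathcal N$ that no agent or task lies in more than $k$ of these sets.
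- **Step 3.** Choose independent uniform injections $j$ and $p$ from the items into $J$ and $P$, respectively.
- **Step 4.** Give task $j(u)$ to the agents of $A_u$, and give agent $p(u)$ the tasks of $B_u$. If $u$ is linked, add the pair $(p(u),j(u))$. Complete the result uniformly at random to a member of $\mathcal F$.

A completion exists. The agents $p(u)$ and tasks $j(u)$ are full, and no pair between the remaining agents and tasks has been used. Their deficiencies $\alpha_i,\beta_j\in[0,k]$ have a common total $\Sigma\ge k(n-10t)\ge k^2$. The numbers $\alpha_i\beta_j/\Sigma\le1$ form a fractional completion, and Fact 1 applies.

The distribution is invariant under permuting agents, permuting tasks, and exchanging agents with tasks.

**Lemma 4** *(Conditioning). Before conditioning, $\Pr[\mathcal N]\ge\exp(-80\gamma^2t)$, where $\gamma=5e\eta$.*

**Proof.** For each agent and each $k+1$ items, consider the event that the agent lies in all their sets $A_u$. Define similar events for tasks. The events involving one given set have total probability at most
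$$h\binom{5t}{k}(k/h)^{k+1}\le k\gamma^k\le2\gamma^2 .$$
There are $10t$ sets, and $(k+1)k\gamma^k\le6\gamma^2\le1/4$. Apply Fact 5(b). □

**Lemma 5** *(Mixing). The distribution $\mu$ is $e^{-\Omega(n)}$-mixing.*

**Proof.** Apply random permutations of agents and tasks to any fixed $T\in\mathcal F$. Then $|T\cap S|$ has mean $K|S|/n^2$, and a transposition changes it by at most $2k$. Fact 3 and invariance give the typicality condition.

Now take a balanced rectangle, and call the pairs outside its red set blue. All its members have the same number of red pairs at any given agent or task, since each red part combines with one fixed blue part.

Two independent uniform pairs $(i,j)$ and $(i',j')$ differ in color with probability at least $\delta$. Compare both with $(i',j)$. By the symmetry between agents and tasks, we may assume that $(i,j)$ and $(i',j)$ differ with probability at least $\delta/2$. Then at least $\delta n/2$ tasks have at least $\delta n/8$ pairs of each color.

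By Fact 3, except with probability $e^{-\Omega(n)}$, each of these tasks has at least $\delta h/16$ pairs of each color with agents in $I$, and at least $\delta t/4$ of them equal $j(u)$ for a free item $u$. Fix such outcomes of Steps 1 and 3, and consider Step 2 before conditioning. Given $k-1$ elements of such a set $A_u$, the last element yields each color with probability at least $\delta/32$. So all the prescribed red counts hold with probability at most $\exp(-\delta^2t/128)$. For small $\eta$, Lemma 4 shows that the conditional probability is still $e^{-\Omega(n)}$. □

### 4.2. What a home encoding must miss

Fix a home encoding of a family $\mathcal G$, and an outcome of Step 1.

**Definition 10** *(Probe).* A *probe* consists, for $l=0,1,2$, of elements $i_l\in I$, $j_l\in J$, $p_l\in P$, $q_l\in R$ and $(k-1)$-sets $X_l\subseteq I\setminus\{i_l\}$ and $Y_l\subseteq R\setminus\{q_l\}$. We require that:

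- the $j_l$ are distinct and the $p_l$ are distinct;
- the three pairs $(i_l,j_l)$ lie in one class;
- the three pairs $(p_l,q_l)$ lie in three different classes.

A set $T\in\mathcal F$ *shows the pattern* $E\subseteq\{0,1,2\}$ on the probe if the agents of $j_l$ and the tasks of $p_l$ are, respectively,
$$X_l\cup\{i_l\},\ \ Y_l\cup\{q_l\}\quad(l\in E),\qquad\qquad X_l\cup\{p_l\},\ \ Y_l\cup\{j_l\}\quad(l\notin E).$$
The probe *misses* $E$ if no member of $\mathcal G$ shows $E$ on it.

**Lemma 6** *(Parity). Every probe misses a pattern of even size.*

**Proof.** Suppose otherwise. Any condition on the pairs of one class can be imposed by deleting edges at its home. We impose the following conditions.

- Task $j_l$ has all agents of $X_l$ and none outside $X_l\cup\{i_l,p_l\}$.
- Agent $p_l$ has all tasks of $Y_l$ and none outside $Y_l\cup\{j_l,q_l\}$.
- An even number of the pairs $(i_l,j_l)$ is used.

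The first two fix individual pairs, and the third concerns one class. Every remaining $T$ satisfies $T[i_l,j_l]=1-T[p_l,j_l]=T[p_l,q_l]$. Hence the sets $\{l:(p_l,q_l)\in T\}$ are exactly the four even sets.

Repeat the lines according to their multiplicities, so that plans become perfect matchings. Replace the home of $(p_l,q_l)$ by a path $v'_lw_lv''_l$. Attach the edges carrying this pair to $v''_l$ and the other edges to $v'_l$. A perfect matching now uses $(p_l,q_l)$ exactly when it contains the edge $e_l=v'_lw_l$.

Take one perfect matching for each even set. Half of their sum has degree two everywhere and value one on each $e_l$. By Fact 1, some nonnegative integer vector has the same properties. It is a 2-regular bipartite multigraph, so it splits into two perfect matchings. One of them contains an odd number of the $e_l$, a contradiction. □

**Theorem 2** *(The density theorem). Let $\mathcal G$ have a home encoding with at most $\nu$ classes, all of size less than $9\delta n^2$. Let $\kappa\ge5$ be an integer with $\nu\kappa\le n^2/2$ and $\lambda:=k^2\kappa\le t$. Then*
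$$\mu(\mathcal G)\le2e^{-\Omega(\lambda)}+e^{-\Omega(n)}.$$

**Proof.** We show that a random $T$ is very likely to show a missed pattern. The positive constants $c_1,c_2$ below do not depend on $\eta$.

*Stage 1: triples.* Cut each class into *bunches* of $\kappa$ pairs, leaving fewer than $\kappa$ pairs over. There are at least $n^2/(2\kappa)$ bunches. Any five pairs include three with distinct tasks or three with distinct agents. So at least a tenth of the triples in each bunch are of one of these two kinds. By symmetry, assume that the first kind is at least as frequent overall as the second.

Let $\tau$ count the ordered triples in $I\times J$ that lie in one bunch and have distinct tasks. Its mean is $\Omega(n^2\kappa^2)$, and a transposition in Step 1 changes it by $O(n\kappa^2)$. By Fact 3, $\tau\ge c_1h^2\kappa^2$ except with probability $e^{-\Omega(n)}$. Fix such an outcome.

*Stage 2: a frequently missed pattern.* Call a probe *clean* if its pairs $(i_l,j_l)$ lie in one bunch, and no other two of the $3k$ pairs in $\bigcup_l(X_l\cup\{i_l\})\times\{j_l\}$ share a bunch. Put $\beta=\binom{h-1}{k-1}$.

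Each class has fewer than $h^2/25$ pairs, so at least half of the $h^6$ choices of the $p_l,q_l$ are admissible. Choosing the elements of the $X_l$ one at a time violates cleanness with probability at most $9k^2\kappa/(h-k)\le1/2$. Hence there are at least $\tau h^6\beta^6/4$ clean probes.

Permuting the three indices preserves cleanness. By Lemma 6, at least a quarter of the clean probes therefore miss one fixed pattern $E\in\{\emptyset,\{1,2\}\}$. Choose distinct groups $G_0,G_1,G_2$, with $G_l$ free exactly when $l\in E$.

*Stage 3: the sets.* A *candidate* is a tuple $(u_l,i_l,j_l,p_l)_{l=0,1,2}$, with $u_l\in G_l$, for which some clean probe missing $E$ has these $i_l,j_l,p_l$ and satisfies
$$(A_{u_l},B_{u_l})=\begin{cases}(X_l\cup\{i_l\},\,Y_l\cup\{q_l\}),&l\in E,\\ (X_l,\,Y_l),&l\notin E.\end{cases}$$
Let $Z$ count the candidates, and consider Step 2 before conditioning. Put $d_l=k$ for $l\in E$ and $d_l=h-k+1$ otherwise. A given probe and three given items satisfy these equations with probability $\prod_l(d_l/(h\beta))^2$. A candidate comes from at most $d_0d_1d_2$ probes, since only the $q_l$ remain to be chosen. Thus
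$$\mathbb EZ\ge\frac{t^3\tau\,d_0d_1d_2}{16}\ge c_2M,\qquad M=\begin{cases}t^3h^5\kappa^2,&E=\emptyset,\\ t^3h^3\kappa^2k^2,&E=\{1,2\}.\end{cases}$$

Expose the sets of $G_0$, $G_1$ and $G_2$ in turn. At each exposure, the new conditional expectation of $Z$ is a sum of independent nonnegative terms, one for each item of the exposed group. We bound a term by counting the choices of the $p_l$, of the three pairs, and of the other two items.

If $E=\emptyset$, each term is at most $h^3\cdot h^2\kappa^2\cdot t^2=M/t$. Let $E=\{1,2\}$. In an unexposed free group, a given agent lies in $tk/h$ of the sets $A_u$ on average. In an exposed group it lies in at most $k$ of them, unless $\mathcal N$ has already failed. The terms for $G_0$, $G_1$ and $G_2$ are then at most, respectively,
$$h^3\cdot h^2\kappa^2\cdot\Big(\frac{tk}{h}\Big)^2=\frac Mt,\qquad h^3\cdot kh\kappa^2\cdot t\cdot\frac{tk}h=\frac Mt,\qquad h^3\cdot kh\kappa^2\cdot t\cdot k=\frac{hM}{t^2}.$$
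Three applications of Fact 5(a) give
$$\Pr[\mathcal N\text{ and }Z<c_2M/8]\le3\exp\big(-c_2t^2/(32h)\big).$$
This exponent has order $\eta t$, while that of Lemma 4 has order $\eta^2t$. For small $\eta$, we conclude that $Z\ge c_2M/8$ except with conditional probability $e^{-\Omega(n)}$. Fix such an outcome of Step 2.

*Stage 4: the injections.* Call a candidate *placed* if $p(u_l)=p_l$ for all $l$, $j(u_l)=j_l$ for $l\notin E$, and $j_l\in j(G_l)$ for $l\in E$. This has probability at least $t^{|E|}/h^6$. So the expected number of placed candidates is $\Omega(n^2\kappa^2k^{|E|})$.

A placed candidate is determined by its three pairs $(i_l,j_l)$ and, for each $l\in E$, one of at most $k$ items $u_l$ with $i_l\in A_{u_l}$. Consequently, any one task or item occurs in $O(n\kappa^2k^{|E|})$ placed candidates. This also bounds the effect of a transposition. By Fact 3, there are $\Omega(n^2\kappa^2k^{|E|})$ placed candidates except with probability $e^{-\Omega(n)}$.

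If $E=\emptyset$, a single placed candidate makes $T$ show a missed pattern, and we are done.

*Stage 5: the last two bijections.* Let $E=\{1,2\}$. Fix $p$, the values of $j$ on $G_0$, and the sets $J_1=j(G_1)$ and $J_2=j(G_2)$, with as many placed candidates as Stage 4 provides. The bijections $G_1\to J_1$ and $G_2\to J_2$ are still uniform and independent.

Form a bipartite graph $\Phi$ between $G_1\times J_1$ and $G_2\times J_2$ by joining $(u_1,j_1)$ to $(u_2,j_2)$ whenever they occur together in a placed candidate. By cleanness, an edge determines $i_1$ and $i_2$, so it comes from at most $\kappa$ placed candidates. Hence $\Phi$ has $\Omega(n^2\lambda)$ edges. Its degrees are at most $k\cdot\kappa\cdot k=\lambda\le t$.

Let $U$ be the set of neighbours of the vertices $(u,j(u))$, $u\in G_1$. A vertex of $G_2\times J_2$ of degree $d$ lies in $U$ with probability at least
$$\frac dt-\binom d2\frac1{t(t-1)}\ge\frac d{2t}.$$
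So $\mathbb E|U|=\Omega(n\lambda)$. A transposition changes $|U|$ by at most $2\lambda$. By Fact 3, $|U|=\Omega(n\lambda)$ except with probability $e^{-\Omega(n)}$.

By Fact 4, the second bijection then meets $U$ except with probability $2e^{-\Omega(\lambda)}$. When it does, $T$ shows $E$ on a probe that misses $E$, so $T\notin\mathcal G$. □

### 4.3. Complexity of K–M programs

**Theorem 3** *(The lower bound theorem). There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $2\le k\le n/2$ and $K=nk$, and let an instance contain $\mathcal R(n,k)$. There is a distribution on matrices $Q$ with entries $1/3$ and $2/3$ such that, for every $N\le cn^2$, every sound program with $s$ tables of order at most $N$ solves $Q$ with probability at most*
$$s\cdot\exp\big(-c\min\{n,\;K^2/N\}\big).$$

**Proof.** Put $n'=\lfloor n/2\rfloor$, let $t'$ be the value of $t$ for $n'$, and put $k'=\min\{k,\lfloor\sqrt{t'/5}\rfloor\}$.

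We claim that $\mathcal R(n,k)$ contains $\mathcal R(n',k')$. Place a $k'$-regular 0–1 matrix in the upper left $n'\times n'$ block. Fill both off-diagonal blocks with $\alpha=(k-k')/(n-n')$, and the last block with $(k-n'\alpha)/(n-n')$. All entries lie in $[0,1]$ and all line sums are $k$. Fact 1 gives an integer matrix with the same first block, which proves the claim. The given instance therefore contains $\mathcal R(n',k')$ as well.

Use the inputs $Q_T$, with $T$ drawn from the distribution $\mu$ for $(n',k')$. Put
$$\nu=2N+1,\qquad\kappa=\big\lfloor\min\{n'^2/(2\nu),\;t'/k'^2\}\big\rfloor,\qquad \xi=\min\{n,K^2/N\}.$$
For small $c$ we have $\kappa\ge5$. If $k'=k$, then $\lambda=k'^2\kappa=\Omega(\xi)$. Otherwise $\lambda\ge5k'^2=\Omega(n)$. Theorem 1, Lemma 5 and Theorem 2 bound the probability by
$$s\big(2e^{-\Omega(\xi)}+O(N^2)e^{-\Omega(n)}\big)\le3s\,e^{-c'\xi}$$
for an absolute constant $c'>0$. Since $\xi\ge\min\{n,4/c\}$, the factor 3 is absorbed when $c$ is small and $n_0$ is large. □

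By averaging, the same bound holds for a randomly chosen sound program.

## 5. Some critical points about the bound

### 5.1. Matching constructions

Part (a) below is the classical reduction [5,6], and part (b) uses color-coding [14].

**Theorem 4** *(The construction theorem).*

*(a) Every feasible instance with $m$ agents and $n$ tasks has an exact table of order $mn$.*

*(b) For $\mathcal R(n,k)$ and $N\ge K$, there is a random sound table of order at most $N$ that solves each $Q$ with probability at least $e^{-2K^2/N}$.*

*(c) For $k\ge2$ and $N\ge K$, the instance $\mathcal R(n,k)$ has an exact program with $O(n^2e^{2K^2/N})$ tables of order at most $N$. It also has one with $e^{O(n\log k)}$ tables of order at most two.*

*All multiplicities in these constructions are one.*

**Proof.** (a) Take a row for each pair $(i,j)$. Give task $j$ a set of $L[j]$ columns, available to the rows $(i,j)$ at weight $Q[i,j]$. Give agent $i$ a set of $n-L^a[i]$ idle columns, available to its own rows at weight zero. Add $\sum L^a-\sum L$ idle columns available to all rows at weight zero. The sets of rows that a plan can send to task columns are exactly the allocations.

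(b) Put $g=\lfloor N/n\rfloor\ge k$. Color each pair independently and uniformly with one of $g$ colors. Take a row for each agent and color, $k$ columns for each task, and $g-k$ idle columns for each agent. The row of agent $i$ and color $\chi$ may use the idle columns of $i$ at weight zero. It may use the columns of task $j$, at weight $Q[i,j]$, if $(i,j)$ has color $\chi$.

The plans give exactly the allocations in which the pairs of each agent have distinct colors. A fixed allocation has this property with probability
$$\prod_{a=0}^{k-1}(1-a/g)^n\ge\exp\Big(n\int_0^k\ln(1-z/g)\,dz\Big)\ge e^{-nk^2/g}\ge e^{-2K^2/N}.$$

(c) There are at most $2^{n^2}$ allocations. With positive probability, $\lceil n^2e^{2K^2/N}\rceil$ independent tables from (b) include all of them. Take the maximum of their values. For the second claim, process the agents one at a time by dynamic programming over the $(k+1)^n$ vectors of task loads. □

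For $N\le cn^2$ and $K\le N$ with $K^2/N=O(n)$, the best worst-case success probability of one random sound table is therefore $\exp(-\Theta(K^2/N))$. For fixed $k$, this covers the whole range $K\le N\le cn^2$.

### 5.2. Necessary and sufficient order

**Theorem 5** *(The order theorem). Consider exact programs for $\mathcal R(n,k)$, where $2\le k\le n/2$.*

1) *The least order of a single table is $\Theta(n^2)$.*
2) *For fixed $a\ge3$, the least order attainable with at most $n^a$ tables is $\Theta(\min\{n^2,K^2/\log n\})$.*
3) *For fixed $k$, the least number of tables of order at most $K$ is $2^{\Theta(n)}$.*

**Proof.** By Theorem 3, an exact program has $N>cn^2$ or $\ln s\ge c\min\{n,K^2/N\}$. This gives all three lower bounds. The upper bounds follow from Theorem 4(a) and (c), taking $N=\lceil4K^2/\ln n\rceil$ for 2). □

**Corollary 1** *(Permanents and capacities). Let $2\le k\le n/2$.*

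*(a) Let a matrix have variables and nonnegative constants as entries. If the monomials of its permanent are exactly those of the allocations of $\mathcal R(n,k)$, then its order is $\Omega(n^2)$.*

*(b) Let an uncapacitated minimum cost flow problem on a simple digraph have integer supplies, and arc costs that are affine in $Q$ with integer coefficients. If its value is $-\mathrm{opt}(Q)$ for $\mathcal R(n,k)$ and all $Q\in[0,1]^{n\times n}$, then it has $\Omega(n^2)$ nodes.*

**Proof.** (a) Replace each variable by the corresponding entry of $Q$, each positive constant by zero, and each zero by an unavailable cell. This gives an exact table.

(b) Let $U$ be an integer larger than the total supply. Give each node a column of multiplicity $U$ and a row of multiplicity $U$ plus its net supply, joined by a cell of weight zero. Each arc becomes a cell whose weight is the negative of its cost. This is an exact table whose order is the number of nodes.

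In both cases Theorem 5 applies. □

A determinant of order $K$ with generic rank-one blocks has exactly the monomials in (a), as in [8]. For fixed $k$, cancellation thus removes self-conflict at linear order, while a monotone projection needs quadratic order.

### 5.3. The role of the hypotheses

The tables of a program are fixed before $Q$ is known. The bounds also apply to a method that inspects $Q$ and selects a table from a fixed list of sound tables, with $s$ of the order of the length of the list. They do not bound the running time of algorithms that edit the matrix as they proceed, such as the one in [4], and we make no claim about that algorithm.

Soundness is needed in Theorem 3. The plain $K\times K$ expansion returns the right value on every $Q_T$, although it overestimates on other inputs. Integer coefficients are used in Lemmas 1 and 2. The constants $c_e$ are unrestricted.

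## 6. Conclusions

We have determined the cost of avoiding self-conflict by a fixed expansion with integer coefficients. For regular instances with $2\le k\le n/2$, the classical matrix of order $n^2$ is optimal up to a constant factor. Matrices of order $N\le cn^2$ require $\exp(\Omega(\min\{n,K^2/N\}))$ calls to K–M, even when the calls are nested.

Three questions remain.

1) Does the quadratic bound hold when the coefficients of $Q$ may be arbitrary real numbers?
2) When $k$ grows and $K^2/N\gg n$, the logarithm of the number of tables of order $N\le cn^2$ lies between $\Omega(n)$ and $O(n\log k)$. What is its true order?
3) Does the bound persist if the tables may be non-bipartite matching problems? Lemmas 2 and 6 both use bipartiteness.
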